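# LAYER SELECTION NEARLY MATCHES CROSS-LAYER TENSOR SHARING FOR VALUE UPDATES OF WIDE, SYMMETRICALLY TRAINED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fed3DLoRA stacks the updates of a projection across Transformer layers and aggregates them in a shared Tucker subspace with mode ranks $(c_L,c_O,c_I)$. We ask how much update energy such a subspace can capture, however well its bases are chosen. Consider value projections with $m$ output coordinates in a network trained by SGD or AdamW from a symmetric i.i.d. initialisation, on arbitrary data. Assume that earlier server steps respect the attention symmetries, as they do in the first round of Fed3DLoRA and in every round of layer-wise averaging. We prove that the best Tucker subspace captures, in expectation, at most a fraction $\sqrt{c_O/m}$ of the total energy more than *layer selection*. This baseline keeps $c_L+1$ layers, divides $c_O$ output directions among them and shares only the input basis, so its core is $c_L$ times smaller. The bound is tight up to a constant among update distributions with these symmetries. We also determine the worst-case output rank needed when each layer may first be aligned by rotating and permuting its heads. For $L$ layers of rank $\rho$ with $h$ heads of width $b$, and fixed relative accuracy, it is of order $\min\{L\rho,\ \beta h,\ e^{\Theta(\beta\rho)}\log 2h\}$, where $\beta=\min\{b,\rho\}$. The results concern the representation of updates and make no claim about final accuracy.

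## 1 INTRODUC­TION

Low-rank adaptation (LoRA; Hu et al., 2022) gives every adapted layer its own factors. Corresponding projections have the same shape in all layers, which suggests stacking them into a tensor and sharing factors across depth. This idea underlies several adapters (Jie & Deng, 2023; Bershatsky et al., 2024; Hounie et al., 2024). Fed3DLoRA (Anonymous, 2027) brings it to federated aggregation: the server fits layer, output and input bases to a cohort's updates and departs from averaging only inside the resulting subspace.

That paper reports that the subspace captures 32–65% of the update energy, with 21–23 times less basis storage than a layer-wise control. Its bases come from the higher-order SVD, which can be suboptimal (De Lathauwer et al., 2000; Fahrbach & Ghadiri, 2025). One might therefore hope that better bases would reveal much more cross-layer structure.

The obstacle is a symmetry of the backbone. Fed3DLoRA is invariant to the factorisation of a client's adapter, but it identifies output coordinate $i$ of one layer with coordinate $i$ of every other layer. The network makes no such identification: its value coordinates can be permuted and negated separately in each layer without changing its function. If all $L\le m$ layers have the update $e_1a^\top$, mode ranks $(1,1,1)$ capture everything. An equivalent backbone has updates $e_\ell a^\top$, and the same ranks capture $1/L$. Standard training chooses uniformly among these equivalent descriptions. We derive sharp limits from this fact and make three contributions.

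(1) For value updates from a symmetric training pipeline, we show that every Tucker subspace is matched by layer selection, up to one extra layer and an expected energy fraction $\sqrt{c_O/m}$. No assumption is made on the data, ranks, spectra, depth or number of clients. A two-layer distribution with the same symmetries attains this order (§3.2).

(2) Under the same hypothesis, we bound the first-order effect on the loss of the output directions that the consensus imports from other layers (§3.3).

(3) We give matching worst-case bounds on the shared output rank needed after the best alignment by head rotations and permutations, up to absolute constants, including one in an exponent (§3.4).

## 2 FEDERATED SYSTEM AND ITS SYMMETRIES

**Updates.** In one round, $C$ clients with weights $w_k>0$, $\sum_k w_k=1$, upload updates $\Delta_{k,\ell}\in\mathbb R^{m\times n}$ of the value projection in layers $\ell=1,\dots,L$. An update is the returned LoRA product minus the downloaded one. The tensor $\mathcal D_k\in\mathbb R^{L\times m\times n}$ has these updates as slices. We assume that the cohort is nonzero and scale it so that $\sum_k w_k\|\mathcal D_k\|_F^2=1$. Write

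$$H_\ell=\sum_k w_k\Delta_{k,\ell}\Delta_{k,\ell}^\top,\qquad p_\ell=\operatorname{tr}H_\ell,\qquad H=\sum_\ell H_\ell .$$

A subspace with orthogonal projector $P$ *captures* the energy $\sum_k w_k\|P\mathcal D_k\|_F^2$.

**Shared subspace and consensus.** A Tucker subspace is a product $V_L\otimes V_O\otimes V_I$ of layer, output and input subspaces, of dimensions at most $c_L,c_O,c_I$. Fed3DLoRA takes the leading eigenvectors of $H$ as its output basis and treats the other modes likewise. Let $g_k$ be the coordinates of the projection of $\mathcal D_k$ in the product basis. The server computes

$$g^\star=\arg\min_g\sum_k w_k(g-g_k)^\top M_k(g-g_k),\qquad M_k=\lambda I+\operatorname{Diag}(q_k)+\mu v_kv_k^\top. \tag{1}$$

Here $\lambda>0$, $\mu\ge0$, the entries of $q_k$ lie in $[0,\bar q]$, and $v_k=g_k/\|g_k\|$, or $0$ if $g_k=0$. The server adds to the mean update a *correction*: the tensor with coordinates $g^\star-\bar g$, where $\bar g=\sum_k w_kg_k$.

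**Backbone symmetries.** Each layer has $h$ key–value heads of width $b$, so $m=hb$. Every key–value head $a$ serves the same number of query heads $q$. The attention output at position $t$ is

$$\sum_{a}\ \sum_{q\text{ served by }a}W_O^{q}\sum_{t'}\alpha^{q}_{tt'}\,W_V^{a}x_{t'}. \tag{2}$$

All heads compute their attention weights $\alpha^q$ from queries and keys by the same formula. The values are used nowhere else, and layers do not share attention weights.

Let $\Gamma$ be the group of $m\times m$ signed permutation matrices that map heads to heads. An element $S=(S_\ell)\in\Gamma^L$ acts on layer $\ell$ in three steps. It replaces $W_V$ by $S_\ell W_V$, moves the query, key and output blocks with their heads, and undoes the signed permutation within each head in the columns of $W_O^q$. The left LoRA factors of the query and value projections transform like the rows they adapt. The result is a signed permutation $\pi_S$ of the parameter vector that leaves (2) unchanged.

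**Assumption 1** (Symmetric pipeline). *(a) At initialisation, each attention matrix and each left LoRA factor has i.i.d. entries from a symmetric law, possibly zero. These matrices are independent of one another, of the other parameters, and of the sampling of data and clients. (b) All training uses SGD or AdamW in exact arithmetic, possibly with global-norm clipping. Hyperparameters are constant on each matrix, and the losses are differentiable and depend only on the network function. (c) Every server step before the round considered commutes with all $\pi_S$.*

Part (c) is vacuous in the first round and in one-shot merging. It holds for factor averaging. It also holds for product-space averaging with SVD write-back when the right singular vectors of each $X_\ell$ are computed from $X_\ell^\top X_\ell$. It can fail after a Fed3DLoRA step, which mixes layers.

## 3 LIMITS OF CROSS-LAYER SHARING

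We first show that the output spaces of different layers overlap only by chance (§3.1). Small overlap lets us round any Tucker subspace to a selection of layers (§3.2) and limits what a consensus can transfer between layers (§3.3). We then allow the most favourable alignment of heads (§3.4). Proofs are in Appendices A and B.

### 3.1 CHANCE OVERLAP BETWEEN LAYERS

Call a random cohort *invariant* if replacing every $\Delta_{k,\ell}$ by $S_\ell\Delta_{k,\ell}$ preserves its law, for each $S\in\Gamma^L$. The layers of an invariant cohort may be strongly dependent.

**Proposition 1** (Invariance). *Under Assumption 1 the cohort is invariant. This holds jointly with the gradient $Y=(Y_\ell)$ of any differentiable loss of the network function with respect to the value matrices of the current model, where $Y_\ell$ is mapped to $S_\ell Y_\ell$.*

**Proposition 2** (Overlap). *Let $\Omega^2=\sum_{\ell\ne\ell'}\operatorname{tr}(H_\ell H_{\ell'})$. Every invariant cohort has $\mathbb E\,\Omega^2\le1/m$.*

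Expectations include the random initialisation of the backbone. For a fixed checkpoint, the server can compute $\Omega$ from the uploads.

### 3.2 ROUNDING A TUCKER SUBSPACE TO LAYER SELECTION

Fix an input subspace $V_I$. Let $\mathrm{Tuck}(c_L,c_O;V_I)$ be the largest energy captured by a Tucker subspace with this input factor. A *layer selection* is a subspace

$$\bigoplus_{\ell\in J}e_\ell\otimes V_\ell\otimes V_I,\qquad |J|\le j,\qquad\sum_{\ell\in J}\dim V_\ell\le c_O .$$

Let $\mathrm{Sel}(j,c_O;V_I)$ be the largest energy that one captures. A selection assigns each output direction to a single layer and forms no combinations of layers. Its dimension is at most $c_Oc_I$, compared with $c_Lc_Oc_I$. Its bases take $mc_O+nc_I$ numbers and $c_O$ layer labels.

**Proposition 3** (Rounding). *For every cohort and all $c_L,c_O,V_I$,*

$$\mathrm{Sel}(c_L,c_O;V_I)\ \le\ \mathrm{Tuck}(c_L,c_O;V_I)\ \le\ \mathrm{Sel}(c_L+1,c_O;V_I)+\sqrt{c_O}\,\Omega .$$

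This statement is deterministic, so it covers bases chosen after seeing the updates, with unlimited computation.

**Theorem 1** (Gain from sharing). *(a) Every invariant cohort satisfies*

$$\mathbb E\max_{c_L,V_I}\big[\mathrm{Tuck}(c_L,c_O;V_I)-\mathrm{Sel}(c_L+1,c_O;V_I)\big]\ \le\ \sqrt{c_O/m}. \tag{3}$$

*(b) If only the layer mode of an invariant cohort is compressed, to rank $c_L\le L$, then*

$$\mathbb E\Big[\mathrm{Tuck}(c_L,m;\mathbb R^n)-\max_{|J|=c_L}\sum_{\ell\in J}p_\ell\Big]\ \le\ \sqrt{c_L(1-c_L/L)/m}.$$

*(c) For all $1\le c_O\le m$, there is an invariant cohort with one client and two layers for which the left side of (3) is at least $\sqrt{c_O/(12m)}$.*

When $c_O\ll m$, compressing the layer mode is thus essentially dropping layers, and sharing an output basis is essentially dividing it among layers. Sharing the *input* basis can still be useful, since the symmetries do not change row spaces.

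Taking $c_L=L$ and $V_I=\mathbb R^n$ covers every format whose output fibres span at most $c_O$ dimensions. Examples are CP decompositions of rank $c_O$ and rank-$c_O$ adapters with a common left factor. In expected squared error for a given invariant update, none beats per-layer truncated SVDs of *total* rank $c_O$ by more than $\sqrt{c_O/m}$.

**Remark 1** (Queries). Rotary embeddings leave query projections with fewer symmetries. Group the query rows by key–value head and rotary pair, and let $\omega_a$ be the share of total energy in group $a$. Suppose that Assumption 1 also covers sign changes of these groups. Then (3) holds for queries with $1/m$ replaced by $\mathbb E\sum_a\omega_a^2$, which is small when the energy is spread over many groups.

### 3.3 DIRECTIONS IMPORTED BY THE CONSENSUS

Let $Z=(Z_\ell)$ be any tensor whose slices have columns in the range of $H$. With $H^+$ the pseudoinverse, split it as

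$$Z_\ell=H_\ell H^+Z_\ell+Z_\ell^{\rm imp},\qquad Z_\ell^{\rm imp}=\sum_{\ell'\ne\ell}H_{\ell'}H^+Z_\ell .$$

The first term uses output directions uploaded for layer $\ell$, and the second imports directions from other layers. Put $\|Z\|_H^2=\sum_\ell\operatorname{tr}(Z_\ell^\top H^+Z_\ell)$.

**Proposition 4** (Imported directions). *If the cohort and $Y$ are jointly invariant and $\|Y\|_F=1$, then*

$$\mathbb E\sup_{\|Z\|_H\le1}\langle Y,Z^{\rm imp}\rangle^2\le 1/m .$$

*With equal client weights, the Fed3DLoRA correction has columns in the range of $H$ and satisfies $\|Z\|_H\le A\sqrt{c_O}$. Here $A=\sqrt C+\zeta\sqrt{\mu(\lambda+\bar q+\mu)}/\lambda$, and $\zeta$ is the ratio of the largest to the smallest nonzero $\|g_k\|$.*

Take $Y$ to be the normalised gradient of the test loss. For bounded $A$, the imported directions then have an expected first-order effect of $O(\sqrt{c_O/m})$, before write-back. No eigenvalue gap is needed. Other layers may still usefully influence the weights placed on a layer's own directions.

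### 3.4 SHARING AFTER OPTIMAL ALIGNMENT

The natural remedy is to align the layers before stacking them. Let $\mathsf G\supseteq\Gamma$ be the group that permutes the $h$ heads and applies an arbitrary orthogonal matrix within each. It preserves (2) in the same way. The case $b=1$ also describes the up-projection of a gated feed-forward block.

Let $c^\star_\varepsilon(L,\rho,h,b)$ be the least $c$ with the following property. For all matrices $B_1,\dots,B_L$ with $m$ rows and rank at most $\rho$, there are $S_\ell\in\mathsf G$ and an orthogonal projector $P$ of rank at most $c$ such that

$$\sum_\ell\|(I-P)S_\ell B_\ell\|_F^2\le\varepsilon\sum_\ell\|B_\ell\|_F^2 .$$

For a cohort, $B_\ell=[\sqrt{w_1}\Delta_{1,\ell},\dots,\sqrt{w_C}\Delta_{C,\ell}]$.

**Theorem 2** (Shared rank after alignment). *There is an absolute constant $\kappa>0$ such that, for all positive integers $L,\rho,h,b$ and all $0<\varepsilon\le1/2$, with $\beta=\min\{b,\rho\}$,*

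$$\kappa\min\big\{L\rho,\ \beta h,\ e^{\kappa\beta\rho}\log_2(2h)\big\}\ \le\ c^\star_\varepsilon\ \le\ \min\big\{L\rho,\ \beta h,\ (54/\varepsilon)^{2\beta\rho}\log_2(2h)\big\}.$$

*The last two upper bounds are attained by projectors that do not depend on the updates.*

Once $\beta\rho\ge\kappa^{-1}\log m$, the rank is $\Theta(\min\{L\rho,\beta h\})$. For heads of width $b\ge\rho$ this equals $\Theta(\rho\min\{L,h\})$, so alignment can replace the number of layers by the number of heads. For $b=1$ it equals $\Theta(\min\{L\rho,m\})$, so matching neurons saves only a constant factor in the worst case.

For comparison, take an unaligned invariant cohort in which every $H_\ell$ has $\rho$ eigenvalues equal to $1/(L\rho)$. By Theorem 1, capturing half of its energy in expectation requires $c_O\ge\min\{L\rho/4,\ m/16\}$.

At constant rank and accuracy, alignment fits *any* number of unrelated layers into $O(\log 2h)$ shared directions. A good fit after alignment is therefore not by itself evidence that the layers have learned anything in common.

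## 4 EVALUATION OF THE BOUNDS

We run no experiments. Table 1 evaluates the bounds at the mode ranks $(16,128,128)$ of Fed3DLoRA, for the value projections of its Qwen3 backbones ($L=28$, $h=8$, $b=128$).

Table 1: Consequences of Theorem 1 under Assumption 1.

| Shared representation | Replacement | Expected energy lost |
|---|---|---|
| Best layer basis of rank 16, other modes intact | Keep 16 layers | at most 0.082 |
| Best Tucker subspace, 262,144 coordinates | Selection on 17 layers, 16,384 coordinates | at most 0.354 |

The first bound is informative at this width. The second is loose next to the reported 32–65%, and the constant in Proposition 4 is too large to be useful at these sizes. Both improve as $c_O/m$ falls; for $c_O=8$ and $m=4096$, (3) is below 0.045. Alignment has an exact benefit at the present size: 128 shared directions can hold 16 directions from each of the 28 layers, or 448 in total.

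The reported storage advantage of 21–23 times is measured against a control with the same core dimension. Layer selection needs no more basis storage than the Tucker subspace, apart from its labels. Theorem 1 shows that it also captures nearly as much energy when $c_O\ll m$. None of this contradicts the accuracy comparisons in that paper.

## 5 RELATED WORK

The classical guarantees for the higher-order SVD compare it with the best Tucker subspace (De Lathauwer et al., 2000; Fahrbach & Ghadiri, 2025), whereas we bound that optimum itself. Khilar (2026) studies objectives for tying subspaces across layers and reports their empirical limits. Permutations and rotations have been used to align separately trained networks (Ainsworth et al., 2023; Zhang et al., 2025), and Sweeney (2026) treats signed permutations of the residual stream. Closest in spirit, Yao et al. (2026) observe that geometric comparisons between attention heads depend on the gauge. We know of no earlier quantitative comparison of optimal cross-layer sharing with layer selection, or of an earlier characterisation of the aligned rank.

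Several ingredients are known. Proposition 1 is the equivariance argument of Ng (2004), Li et al. (2021) and Abbe & Boix-Adserà (2022), applied to hidden coordinates. Proposition 2 is Schur orthogonality, and Proposition 3 uses standard vertex rounding of a linear program. The third upper bound in Theorem 2 adapts the discretisation of function spaces by Pełczyński & Rosenthal (1975). Its use of geometric scales is related to the embezzling states of van Dam & Hayden (2003).

## 6 CONCLUSION

For value updates from a symmetric pipeline, sharing the layer and output modes gains at most one layer and a chance overlap of $\sqrt{c_O/m}$ over layer selection. Aligning heads can gain more, and Theorem 2 determines how much in the worst case. We do not know whether the extra layer is necessary. We also do not bound $\Omega$ in later rounds of Fed3DLoRA, or for adapters trained within a shared format, where the method itself can create overlap. Proposition 3 still applies there with the measured $\Omega$.

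## AI USE STATEMENT

This paper and its proofs were produced by a language model. The proofs have not been machine-checked.

## REFERENCES

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: Quantifying the cost of symmetry. In *NeurIPS*, 2022.

S. Ainsworth, J. Hayase, and S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. In *ICLR*, 2023.

Anonymous. Fed3DLoRA: Cross-layer tensor consensus for heterogeneous federated fine-tuning. Submitted to *ICLR*, 2027.

D. Bershatsky, D. Cherniuk, T. Daulbaev, A. Mikhalev, and I. Oseledets. LoTR: Low tensor rank weight adaptation. arXiv:2402.01376, 2024.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 21(4), 2000.

M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

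I. Hounie, C. Kanatsoulis, A. Tandon, and A. Ribeiro. LoRTA: Low rank tensor adaptation of large language models. arXiv:2410.04060, 2024.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

S. Jie and Z.-H. Deng. FacT: Factor-tuning for lightweight adaptation on vision transformer. In *AAAI*, 2023.

S. C. Khilar. Cross-layer subspace coupling for LLM compression: A unifying framework and its empirical limits. arXiv:2605.30836, 2026.

Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? In *ICLR*, 2021.

A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

A. Pełczyński and H. P. Rosenthal. Localization techniques in $L^p$ spaces. *Studia Math.*, 52, 1975.

J. Sweeney. Signed-permutation coordinate transport for RMSNorm transformers. arXiv:2606.31963, 2026.

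W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Phys. Rev. A*, 67, 2003.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

L. H. Yao, Y. Li, and S. Liu. The linear representation hypothesis needs a group action. arXiv:2609.27158, 2026.

B. Zhang, Z. Zheng, Z. Chen, and J. Li. Beyond the permutation symmetry of transformers: The role of rotation for model fusion. In *ICML*, 2025.

## APPENDIX OVERVIEW

Appendix A proves the results for unaligned layers, and Appendix B proves Theorem 2. All projectors are orthogonal. For a matrix $B$, let $\|B\|_{(c)}^2$ be the sum of its $c$ largest squared singular values. By Ky Fan's principle, $\|B\|_{(c)}=\max_P\|PB\|_F=\max_Q\|BQ\|_F$ over projectors of rank at most $c$. This seminorm is bounded by $\|B\|_F$ and by $\sqrt c\,\|B\|_{\rm op}$.

## A PROOFS FOR UNALIGNED LAYERS

### A.1 PROOFS OF PROPOSITIONS 1–4

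*Proof of Proposition 1.* Run the pipeline from initial parameters $\theta$ and $\pi_S\theta$ with the same data and clients. Every loss satisfies $f\circ\pi_S=f$, so $\nabla f(\pi_S\theta)=\pi_S\nabla f(\theta)$, and gradient norms agree. Momentum buffers are then related by $\pi_S$, and second-moment buffers by the underlying unsigned permutation. Hence each optimiser step preserves the relation between the runs. So does each server step, by Assumption 1(c).

The second run therefore has uploads $S_\ell\Delta_{k,\ell}$ and gradients $S_\ell Y_\ell$. By Assumption 1(a), the two runs have the same law. □

*Proof of Proposition 2 and Remark 1.* A uniform $S\in\Gamma$ has independent uniform row signs, and its permutation sends each coordinate to a uniform coordinate. Therefore

$$\mathbb E[S_{ij}S_{i'j'}]=\delta_{ii'}\delta_{jj'}/m,\qquad \mathbb E[SMS^\top]=\frac{\operatorname{tr}M}{m}I,\qquad \mathbb E(\operatorname{tr}SM)^2=\frac{\|M\|_F^2}{m}. \tag{4}$$

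By invariance, we may apply independent uniform $S_\ell$ to the layers without changing the law. Averaging over them first gives $\mathbb E\,\Omega^2=\mathbb E\sum_{\ell\ne\ell'}p_\ell p_{\ell'}/m\le1/m$.

For queries, negate a rotary pair in a key head and in all query heads that it serves. This commutes with the rotary embedding and with RMS normalisation of queries and keys, so it preserves the attention weights. The proof of Proposition 1 applies to these signs. Averaging over them replaces $\operatorname{tr}(H_\ell H_{\ell'})$ by $\sum_a\operatorname{tr}(H^{aa}_\ell H^{aa}_{\ell'})$, where $H_\ell^{aa}$ is the diagonal block of group $a$. Each term is at most $\operatorname{tr}H_\ell^{aa}\operatorname{tr}H_{\ell'}^{aa}$. Thus $\mathbb E\,\Omega^2\le\mathbb E\sum_a\omega_a^2$, and Proposition 3 gives the remark. □

*Proof of Proposition 3.* A selection on $J$ lies in $\mathbb R^J\otimes(\sum_\ell V_\ell)\otimes V_I$, which gives the first inequality.

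*Removing the overlap.* Let $P_I$ project onto $V_I$. Put $F_\ell=[\sqrt{w_k}\Delta_{k,\ell}P_I]_{k\le C}$ and $F=[F_1,\dots,F_L]$, and let $\sigma_{\ell i}^2$ be the eigenvalues of $F_\ell^\top F_\ell$. The best selection on $J$ captures the sum of the $c_O$ largest $\sigma_{\ell i}^2$ with $\ell\in J$.

Let $P_L$ be the layer projector of an optimal Tucker subspace. Then

$$\mathrm{Tuck}(c_L,c_O;V_I)=\|F(P_L\otimes I)\|_{(c_O)}^2=\operatorname{tr}(QF^\top F)$$

for a projector $Q\preceq P_L\otimes I$ of rank at most $c_O$. Write $F^\top F=K+N$, where $K=\bigoplus_\ell F_\ell^\top F_\ell$. Since $F_\ell F_\ell^\top\preceq H_\ell$,

$$\|N\|_F^2=\sum_{\ell\ne\ell'}\operatorname{tr}(F_\ell F_\ell^\top F_{\ell'}F_{\ell'}^\top)\le\Omega^2 .$$

Hence $\operatorname{tr}(QN)\le\sqrt{c_O}\,\Omega$.

*Rounding the layer basis.* Let $f_{\ell i}$ be an orthonormal eigenbasis of $F_\ell^\top F_\ell$. Set $x_\ell=(P_L)_{\ell\ell}$ and $z_{\ell i}=\|Q(e_\ell\otimes f_{\ell i})\|^2$. Then

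$$\operatorname{tr}(QK)=\sum_{\ell,i}z_{\ell i}\sigma_{\ell i}^2,\qquad 0\le z_{\ell i}\le x_\ell\le1,\qquad\sum_\ell x_\ell\le c_L,\qquad\sum_{\ell,i}z_{\ell i}\le c_O .$$

Write $z_{\ell i}=x_\ell y_{\ell i}$ with $y_{\ell i}\in[0,1]$. Keeping $y$ fixed, maximise $\sum x'_\ell y_{\ell i}\sigma_{\ell i}^2$ over $x'\in[0,1]^L$ subject to $\sum x'_\ell\le c_L$ and $\sum x'_\ell y_{\ell i}\le c_O$. The point $x$ is feasible, so the optimum is at least $\operatorname{tr}(QK)$.

There are two constraints besides the box, so an optimal vertex has at most two fractional coordinates. If it has any, at most $c_L-1$ coordinates equal one. Its support $J$ therefore has at most $c_L+1$ elements. The weights $x'_\ell y_{\ell i}$ lie in $[0,1]$, vanish off $J$ and sum to at most $c_O$. So the optimum is at most the energy of the best selection on $J$. □

*Proof of Proposition 4.* By the Cauchy–Schwarz inequality,

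$$\langle Y,Z^{\rm imp}\rangle^2=\Big(\sum_{\ell\ne\ell'}\langle H_{\ell'}^{1/2}Y_\ell,\ H_{\ell'}^{1/2}H^+Z_\ell\rangle\Big)^2\le\|Z\|_H^2\sum_{\ell\ne\ell'}\operatorname{tr}(Y_\ell Y_\ell^\top H_{\ell'}).$$

By (4), the last sum has expectation at most $1/m$.

For the second claim, put $\tau_j^2=\sum_kw_kg_k[j]^2$ and $r_k=v_k^\top(g_k-g^\star)$. Coordinate $j$ of the optimality condition for (1) reads

$$g^\star[j]=\frac{\sum_kw_k(\lambda+q_k[j])g_k[j]}{\sum_kw_k(\lambda+q_k[j])}+\frac{\mu\sum_kw_kv_k[j]r_k}{\sum_kw_k(\lambda+q_k[j])}.$$

The first term is a convex combination of the $g_k[j]$, so it lies within $\sqrt C\,\tau_j$ of $\bar g[j]$. Comparing the objective at $g^\star$ and at $0$ gives $\mu\sum_kw_kr_k^2\le(\lambda+\bar q+\mu)\max_k\|g_k\|^2$. By Cauchy–Schwarz, the second term is at most $\tau_j\zeta\sqrt{\mu(\lambda+\bar q+\mu)}/\lambda$ in absolute value. Thus $|g^\star[j]-\bar g[j]|\le A\tau_j$.

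Now fix an output basis vector, with eigenvalue $\sigma^2$ in $H$. Over the core coordinates that use this vector, $\sum_j\tau_j^2\le\sigma^2$. If $\sigma=0$, the correction vanishes on these coordinates. Otherwise they contribute at most $A^2$ to $\|Z\|_H^2$. Summing over the $c_O$ basis vectors completes the proof. □

### A.2 PROOF OF THEOREM 1

*Part (a)* follows from Propositions 2 and 3 and Jensen's inequality.

*Part (b).* Let $B_\ell=[\sqrt{w_k}\Delta_{k,\ell}]_k$. A layer projector $P$ of rank $c_L$ captures

$$\sum_\ell P_{\ell\ell}\,p_\ell+\sum_{\ell\ne\ell'}P_{\ell\ell'}\langle B_\ell,B_{\ell'}\rangle .$$

The first sum is at most the sum of the $c_L$ largest $p_\ell$. For the second, $\sum_{\ell\ne\ell'}P_{\ell\ell'}^2=c_L-\sum_\ell P_{\ell\ell}^2\le c_L(1-c_L/L)$. By (4),

$$\mathbb E\sum_{\ell\ne\ell'}\langle B_\ell,B_{\ell'}\rangle^2=\frac1m\,\mathbb E\sum_{\ell\ne\ell'}\|B_\ell B_{\ell'}^\top\|_F^2\le\frac1m .$$

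Cauchy–Schwarz and Jensen's inequality give the claim.

*Part (c).* Let $c=c_O=n$ and $\Delta_{1,\ell}=U_\ell/\sqrt{2c}$, where $U_1,U_2$ are independent uniform $m\times c$ matrices with orthonormal columns. This cohort is invariant. Take $c_L=2$ and $V_I=\mathbb R^n$. The best selection captures $1/2$.

Let $\sigma_1,\dots,\sigma_c$ be the singular values of $W=U_1^\top U_2$. The Gram matrix of $[\Delta_{1,1},\Delta_{1,2}]$ has eigenvalues $(1\pm\sigma_i)/(2c)$. The best Tucker subspace therefore captures $1/2+\sum_i\sigma_i/(2c)$.

The matrix $W$ is distributed as a corner of a uniform orthogonal matrix, so $\mathbb E\sum_i\sigma_i^2=c^2/m$. Expand $\sum_i\sigma_i^4=\sum W_{ij}W_{i'j}W_{i'j'}W_{ij'}$. There are three kinds of terms.

- The $c^2$ terms with $i=i'$ and $j=j'$ have mean $3/(m(m+2))$.
- The $2c^2(c-1)$ terms with exactly one of these equalities have mean $1/(m(m+2))$.
- The remaining terms have a common negative mean, as one sees by squaring the orthogonality relation between two full rows.

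Hence $\mathbb E\sum_i\sigma_i^4\le3c^3/m^2$. By Hölder's inequality,

$$\mathbb E\sum_i\sigma_i\ge\frac{(c^2/m)^{3/2}}{(3c^3/m^2)^{1/2}}=\frac{c^{3/2}}{\sqrt{3m}} .$$

Dividing by $2c$ gives $\sqrt{c/(12m)}$. □

## B PROOF OF THEOREM 2

Only $B_\ell B_\ell^\top$ matters, so we may take $B_\ell\in\mathbb R^{m\times\rho}$. After an alignment, the best rank-$c$ projector captures $\|[S_1B_1,\dots,S_LB_L]\|_{(c)}^2$. We use three standard facts (Boucheron et al., 2013; Vershynin, 2018).

- **(F1)** For $0<\eta\le1$, a ball of radius $R$ in a $d$-dimensional normed space contains an $\eta R$-net of at most $(3/\eta)^d$ points.
- **(F2)** If $f_1,\dots,f_N$ are $K$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_if_i\le\max_i\mathbb Ef_i+K\sqrt{2\log N}$.
- **(F3)** If $X$ is $s\times s$ with independent $N(0,1/s)$ entries, then $\mathbb E\|X\|_{\rm op}^4$ is bounded by an absolute constant.

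### B.1 UPPER BOUNDS

The sum of the column spaces gives $L\rho$. Each head block of $B_\ell$ has rank at most $\beta$, so it can be rotated into the first $\beta$ coordinates of its head. This gives $\beta h$ with a fixed projector.

For the third bound, perform these rotations and view the head blocks of one layer as vectors $x_1,\dots,x_h\in\mathbb R^{\beta\rho}$, sorted by decreasing norm. For $0\le j\le\log_2h$, let $I_j=\{a\le h:2^j\le a<2^{j+1}\}$ and $\nu_j=\|x_{2^j}\|$. For $j\ge1$ we have $2^{j-1}\nu_j^2\le\sum_{2^{j-1}<a\le2^j}\|x_a\|^2$. Hence

$$\sum_j2^j\nu_j^2\le2\|B_\ell\|_F^2 .$$

Put $\eta^2=\varepsilon/6$ and $N=(3/\eta)^{\beta\rho}$. By (F1), each $x_a$ with $a\in I_j$ is within $\eta\nu_j$ of one of at most $N$ points. Permute $I_j$ so that heads assigned to the same point are consecutive. Cut $I_j$ into intervals of length $\lceil\eta^22^j/N\rceil$, the last possibly shorter. There are at most $2N/\eta^2$ intervals, and they do not depend on the updates.

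Approximate the blocks by a constant on each interval. If the length is one, there is no error. Otherwise the length is at most $2\eta^22^j/N$. Use the assigned point on intervals that have only one, and zero on the at most $N$ other intervals. The squared error on $I_j$ is at most $3\eta^22^j\nu_j^2$. The total is at most $6\eta^2\|B_\ell\|_F^2=\varepsilon\|B_\ell\|_F^2$.

The columns of the approximation are supported on the first $\beta$ coordinates of each head and are constant across the heads of each interval. They lie in a fixed subspace of dimension at most $\beta(2N/\eta^2)\log_2(2h)\le(54/\varepsilon)^{2\beta\rho}\log_2(2h)$. □

### B.2 A FAMILY THAT RESISTS ALIGNMENT AT EVERY SCALE

The *$u$-fold replication* of a family repeats each head block $u$ times and multiplies it by $u^{-1/2}$. Call a nonzero family *$c_0$-hard* if the following holds for every $u\ge1$. After replication, addition of any number of zero heads, and any alignment, every projector of rank less than $c_0$ captures at most $1/8$ of the energy.

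**Lemma 1.** *There is an absolute $\delta\in(0,1)$ with the following property. Let $s,h_0,L_0$ be positive integers with $s\le\min\{b,\delta\rho\}$, $\log h_0\le\delta s\rho$ and $L_0\le h_0$. Then some family with $L_0$ layers, $h_0$ heads and $\rho$ columns per layer is $c_0$-hard, for $c_0=\delta\min\{L_0\rho,h_0s\}$.*

*Proof.* Place independent standard Gaussian matrices $G_{\ell i}\in\mathbb R^{s\times\rho}$ in the first $s$ rows of head $i$ of layer $\ell$. Write $G$ for their collection, which has $D=L_0h_0s\rho$ entries. Let $c$ be the largest integer below $c_0$. Implied constants in this proof are absolute and independent of $\delta$.

*Reduction to finitely many patterns.* Fix $G$, a replication factor $u$ and an alignment, and let $B$ be the resulting matrix with $L_0\rho$ columns. Delete each head independently with probability $1-1/u$. Multiply each surviving head by $\sqrt u$ times an independent $s\times b$ matrix with $N(0,1/s)$ entries. The result $B'$ satisfies $\mathbb E\|B'Q\|_F^2=\|BQ\|_F^2$ for every fixed $Q$.

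In $B'$, a block $G_{\ell i}$ appears $\nu\sim\mathrm{Binomial}(u,1/u)$ times. Its copies are multiplied by independent $s\times s$ matrices $X_1,\dots,X_\nu$ with $N(0,1/s)$ entries. By (F3), $\xi=\sum_j\|X_j\|_{\rm op}^2$ has bounded second moment. By Markov's inequality and Cauchy–Schwarz, there is an absolute integer $K$ such that

$$\mathbb E\big[\xi\,\mathbf 1\{\nu>K\text{ or }\xi>K\}\big]\le1/200 .$$

On this exceptional event, erase all copies of the block. Otherwise round each $X_j$ to a fixed $(200K)^{-1/2}$-net of the operator-norm ball of radius $\sqrt K$. By (F1), this net has $e^{O(s^2)}$ points. The resulting matrix $B''$ satisfies $\mathbb E\|B'-B''\|_F^2\le\|G\|_F^2/100$.

Up to zero rows and the order of heads, $B''=\Theta(G)$ for a linear map $\Theta$ that we call a *pattern*. A pattern gives each block at most $K$ pairs, each consisting of a net point and a head label in $\{1,\dots,KL_0h_0\}$. Labels are distinct within a layer. The set $\mathcal P$ of patterns does not depend on $u$ or on the alignment, and

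$$\log|\mathcal P|=O\big(L_0h_0(\log h_0+s^2)\big)=O(\delta D),\qquad\|\Theta(G)\|_F\le K\|G\|_F .$$

Choose $Q$ optimal for $\|B\|_{(c)}$. Minkowski's inequality gives

$$\|B\|_{(c)}=(\mathbb E\|B'Q\|_F^2)^{1/2}\le\max_{\Theta\in\mathcal P}\|\Theta(G)\|_{(c)}+\tfrac1{10}\|G\|_F . \tag{5}$$

*Bounding all patterns.* Now take expectations over $G$. Fix a pattern and a vector $x$ with $\|x\|\le1$. Independence of the blocks gives $\mathbb E\|\Theta(G)x\|^2\le K^2h_0s$, and $G\mapsto\|\Theta(G)x\|$ is $K$-Lipschitz. The operator norm is at most twice the maximum over a $\frac12$-net of the unit ball. By (F1) and (F2),

$$\mathbb E\|\Theta(G)\|_{(c)}\le\sqrt c\;\mathbb E\|\Theta(G)\|_{\rm op}=O\big(\sqrt{c_0}(\sqrt{h_0s}+\sqrt{L_0\rho})\big)=O(\sqrt{\delta D}).$$

A second use of (F2) gives $\mathbb E\max_\Theta\|\Theta(G)\|_{(c)}=O(\sqrt{\delta D})$. On the other hand, $\mathbb E\|G\|_F\ge\sqrt{2D/\pi}$. For small enough $\delta$, some realisation therefore has $\max_\Theta\|\Theta(G)\|_{(c)}<\frac15\|G\|_F$. For this realisation, (5) bounds the captured fraction by $0.09<1/8$, for all replications and alignments at once. □

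### B.3 COMBINING SCALES

**Lemma 2.** *Suppose that a family with $L_0$ layers, $h_0$ heads and $\rho$ columns per layer is $c_0$-hard. Let $M\ge\max\{2,32c_0h_0\}$ and $t\ge1$ be integers with $tL_0\le L$ and $h_0M^{t-1}\le h$. Then $c^\star_{1/2}>tc_0/8$.*

*Proof.* Place $t$ copies of the family on disjoint sets of layers, and fill the rest with zeros. Replicate copy $j\in\{0,\dots,t-1\}$ by the factor $M^j$ and scale it to energy $1/t$. Fix any alignment, with aligned layers $B_\ell$ of energy $p_\ell$.

Let layer $\ell$ belong to copy $j$ and layer $\ell'$ to copy $j'>j$. The first occupies at most $h_0M^j$ heads, and each head holds at most $M^{-j'}p_{\ell'}$ of the energy of the second. Hence

$$\|B_\ell^\top B_{\ell'}\|_F^2\le p_\ell\,p_{\ell'}\,h_0M^{j-j'} .$$

Summing, the part of the Gram matrix of $[B_1,\dots,B_L]$ that links different copies has squared Frobenius norm at most $4h_0/(tM)$.

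The remaining part is block diagonal over copies. Among its $c$ largest eigenvalues, at most $c/c_0$ copies contribute $c_0$ or more. Every other copy contributes energy at most $1/(8t)$. A rank-$c$ projector therefore captures at most

$$\frac18+\frac{c}{tc_0}+\sqrt{\frac{4ch_0}{tM}} .$$

This is at most $3/8$ whenever $c\le tc_0/8$. □

*Proof of the lower bound.* It suffices to treat $\varepsilon=1/2$. The constant $\delta$ is now fixed, and $\gtrsim$ hides absolute constants.

If $\rho<1/\delta$, use a single nonzero entry, which is trivially $1$-hard with $L_0=h_0=1$. Lemma 2 with $M=32$ gives $c^\star_{1/2}\gtrsim\min\{L,\log 2h\}$. This suffices because $\rho$ and $\beta$ are bounded.

If $\rho\ge1/\delta$, set

$$s=\min\{b,\lfloor\delta\rho\rfloor\},\quad h_0=\min\{h,\lfloor e^{\delta s\rho}\rfloor\},\quad L_0=\min\{L,\lceil h_0s/\rho\rceil\},\quad M=32h_0^2s .$$

Then $s\ge\delta\beta/2$, and Lemma 1 applies with $c_0=\delta\min\{L\rho,h_0s\}$. Let $t\ge1$ be the largest value allowed in Lemma 2. If $L\rho\le h_0s$ or $h_0=h$, then already $c_0\gtrsim\min\{L\rho,\beta h\}$.

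Otherwise $c_0=\delta h_0s$ and $h_0=\lfloor e^{\delta s\rho}\rfloor\ge\delta\rho$, so $L_0\le2h_0s/(\delta\rho)$. Maximality of $t$ leaves two cases.

- If $(t+1)L_0>L$, then $t>L/(2L_0)$, and $tc_0\ge\delta^2L\rho/4$.
- If $h_0M^t>h$, then $M^{2t}>2h$, and

$$tc_0\ge\frac{\delta h_0s\log 2h}{2\log(32h_0^2s)}\gtrsim\sqrt{h_0}\,\log 2h\gtrsim e^{\delta^2\beta\rho/4}\log 2h .$$

In each case Lemma 2 gives the stated bound for a sufficiently small absolute $\kappa$. □
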